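# Explicit Convergence Rates for the Anti-correlation Gibbs Sampler, with Extension to Unknown Hyper-parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The anti-correlation Gibbs sampler updates all coefficients of a soft-thresholded Gaussian model in one block. Zheng and Duan proved that it is geometrically ergodic when the hyper-parameters are fixed, without giving a rate. We give an explicit rate whenever the posterior is proper. For independent precursors, we bound the relaxation time by $(pL)^{O(k)}$, uniformly in the response. Here $p$ is the dimension, $L$ is an explicit condition number, and $k$ counts the eigenvalues of the Gram matrix above a narrow bulk, so $k$ need never exceed the sample size. For sparse priors, a lower bound matches this up to the constant in the exponent. Further, we show that the sampler with unknown threshold and variances is geometrically ergodic if and only if the design has full column rank.

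## 1 Introduction

Priors with exact zeros go back to the spike-and-slab prior of Mitchell and Beauchamp (1988). The L1-ball prior (Xu and Duan, 2023) and the soft-thresholded Gaussian process (Kang et al., 2018) produce such zeros by thresholding a continuous precursor. For these models, Zheng and Duan (2023) introduced a Gaussian latent variable that makes the coefficients conditionally independent. It is related to the orthogonal data augmentation of Ghosh and Clyde (2011). Their Theorems 3.1 and 3.2 state that the resulting two-block sampler converges at some geometric rate. Their Remarks 3.1 and 3.2 leave open the behavior of the sampler with more blocks, and the size of the rate.

Explicit rates are now known for several data augmentation algorithms in probit, logistic and lasso regression (Qin and Hobert, 2019; Lee and Zhang, 2024; Ascolani and Zanella, 2025). Those posteriors have a log-concave structure, which thresholding destroys. The closest work is Montanari and Wu (2024). Following Bauerschmidt and Bodineau (2019), they use the same latent variable for spike-and-slab regression. They obtain an efficient algorithm when its marginal is log-concave, under a condition involving the whole spectral width of the Gram matrix. Kumar et al. (2026) give other samplers for data generated from a sparse model.

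Spectral outliers have been studied for Ising models, where a large eigenvalue of the Gram matrix corresponds to a negative outlier. The running time in Koehler et al. (2022) is exponential in the size of such outliers. Mikulincer and Sohn (2025) prove fast mixing for one outlier with small entries. For non-convex continuous spins with a conserved sum, see Caputo (2003).

In this article, we address both open questions. Our main result, Theorem 3.2, allows $k$ outliers of arbitrary size and direction, holds for every response, and does not need a log-concave latent marginal. Theorem 3.3 shows that its exponent has the right order. Theorem 4.1 confirms the expected geometric ergodicity of the multi-block sampler for designs of full column rank, and disproves it for all other designs.

## 2 The Two-Block Sampler

### 2.1 Model and Notation

Let $M,H$ be positive semi-definite $p\times p$ matrices, $\phi,\psi\in\mathbb R^p$ and $\kappa\in[0,\infty)^p$. The target is
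$$
\Pi(\beta)\propto\exp\Big(-\tfrac12\theta'M\theta+\phi'\theta-\tfrac12\beta'H\beta+\psi'\beta\Big),\qquad \theta=\mathrm{sign}(\beta)\circ(|\beta|-\kappa)_+ . \tag{2.1}
$$
Linear regression with $n$ observations has $M=X'X/\sigma^2$ and $\phi=X'y/\sigma^2$. Eigenvalues are ordered as $\lambda_1\le\dots\le\lambda_p$, and $\Phi$ is the standard Gaussian distribution function.

Choose $d>\lambda_p(M)$ and $e>\lambda_p(H)$, and put $A=dI-M$, $B=eI-H$. Given $\beta$, the latent variables are independent, with
$$
r\sim \mathrm N(A\theta,A),\qquad t\sim \mathrm N(B\beta,B).
$$
The sampler alternates between $\beta^{m}\sim\Pi(\cdot\mid U^{m-1})$ and $U^m\sim\Pi(\cdot\mid\beta^m)$, where $U=(r,t)$. When $H$ is diagonal, $t$ is not needed and one takes $U=r$.

The operator $Pf=\mathbb E[\mathbb E(f\mid U)\mid\beta]$ is self-adjoint and non-negative on $L^2(\Pi)$. Let $\gamma$ be its norm on centered functions. The *relaxation time* $\mathcal T=1/(1-\gamma)$ is the smallest constant such that
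$$
\mathrm{Var}\,f(\beta)\le\mathcal T\;\mathbb E\,\mathrm{Var}[f(\beta)\mid U]\qquad\text{for all } f\in L^2(\Pi).
$$

### 2.2 Basic Tools

The first lemma shows that $\gamma$ is a rate in the sense of Zheng and Duan.

**Lemma 2.1.** *Let $\mu$ be the joint posterior of $(\beta,U)$. Put $Q(\beta)=\|A^{-1/2}(r^0-A\theta)\|^2+\|B^{-1/2}(t^0-B\beta)\|^2$, dropping the second term if $U=r$. For every $U^0$ and $m\ge1$,*
$$
\|\mathrm{Law}(\beta^m,U^m)-\mu\|_{\rm TV}\le\tfrac12\exp(\mathbb E_\Pi Q/4)\,\gamma^{m-1}.
$$

*Proof.* The density of $\beta^1$ with respect to $\Pi$ is $g=\mathrm e^{-Q/2}/\mathbb E\,\mathrm e^{-Q/2}$. By Jensen's inequality, $\mathbb Eg^2\le1/\mathbb E\,\mathrm e^{-Q/2}\le\mathrm e^{\mathbb EQ/2}$. The density of $\beta^m$ is $P^{m-1}g$, and $U^m$ is an exact conditional draw. Now apply Cauchy–Schwarz. ∎

A law has *Poincaré constant* at most $C$ if $\mathrm{Var}\,g\le C\,\mathbb E\|\nabla g\|^2$ for all bounded smooth $g$. We use two classical facts.

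- A density with an $\alpha$-strongly convex potential has constant at most $1/\alpha$ (Brascamp and Lieb, 1976).
- Adding a function of oscillation $b$ to the potential multiplies the constant by at most $\mathrm e^{b}$ (Holley and Stroock, 1987).

The next lemma is the variance form of the argument of Bauerschmidt and Bodineau (2019).

**Lemma 2.2.** *Suppose that the law of $x$ given $z$ is proportional to $\mathrm e^{z'S(x)}\nu(dx)$, and that $\mathrm{Cov}(S\mid z)\preceq vI$ for all $z$. If $z$ has Poincaré constant at most $C$, then $\mathrm{Var}f(x)\le(1+Cv)\,\mathbb E\,\mathrm{Var}(f\mid z)$.*

*Proof.* It suffices to treat bounded $f$. The gradient of $\mathbb E(f\mid z)$ is $\mathrm{Cov}(f,S\mid z)$, whose squared norm is at most $v\,\mathrm{Var}(f\mid z)$. Apply the law of total variance. ∎

## 3 Quantitative Ergodicity Guarantees

We begin with general $M$ and $H$, using both latent variables.

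**Theorem 3.1.** *Put $a=d+e$ and $\delta=\lambda_1(M+H)/a$. The density (2.1) is integrable if and only if $\delta>0$. In that case,*
$$
1-\gamma\ \ge\ \frac\delta2\,\Phi\left[-\frac3\delta\Big(\sqrt{3p}+\sqrt a\,\|\kappa\|+\frac{\|\phi+\psi\|}{\sqrt a}\Big)\right].
$$

The proof is in Appendix A. Together with Lemma 2.1, this implies both convergence theorems of Zheng and Duan. It also covers more cases, since their drift coefficient is below one only if $M$ or $H$ is itself non-singular.

This bound is exponentially small in $p$ and in the size of the data. Our main result is much stronger for independent precursors. Let $H=\mathrm{diag}(h_j)$ with $h=\min_jh_j>0$, take $U=r$, and define
$$
q_j=2\Phi(-\kappa_j\sqrt{h_j}),\qquad L=\max_j\frac{\sqrt{2(1+d/h_j)}\;\exp(2\kappa_j|\psi_j|)}{q_j}.
$$
In regression $\psi=0$, and $q_j$ is the prior probability that $\theta_j\ne0$. Note that $L$ does not involve $\phi$.

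**Theorem 3.2.** *Suppose that $1\le k\le p-1$ and*
$$
\lambda_{p-k}(M)-\lambda_1(M)\le\frac{\lambda_{p-k}(M)+h}{2016\,k\log^2(4pL)}. \tag{3.1}
$$
*Then, for every $\phi\in\mathbb R^p$,*
$$
\mathcal T\le(4p/k)^{8(k+1)}L^{3k+4}.
$$
*In particular, this holds with $k=\min(n,p-1)$ for every $n\times p$ design and every response.*

The last sentence holds because the left side of (3.1) is then zero. The proof is in Appendix B. The exponent must grow linearly in $k$, as the following result, proved in Appendix C, shows.

**Theorem 3.3.** *Let $1\le k\le p-1$, $H=hI$, $\psi=0$, $d\ge h$, and $q_j=q\le1/2$ for all $j$. There is a linear regression with $k$ observations, in which the non-zero eigenvalues of $M$ lie in $[d/3,d)$, such that*
$$
\mathcal T\ge\tfrac15\big(L^{1/128}/4\big)^k .
$$

**Remark 3.1.** In the setting of Theorem 3.3, suppose that the prior expects at most $k$ non-zero coefficients, so $pq\le k$. Then $4p/k\le L^2$, and Theorem 3.2 gives $\mathcal T\le L^{39k}$. Hence, once $L$ exceeds an absolute constant, the worst relaxation time over regressions with $k$ observations is $L^{\Theta(k)}$.

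## 4 Extension to Unknown Hyper-parameters

Partition the coordinates into groups $G_1,\dots,G_s$, and consider
$$
y\sim\mathrm N(X\theta,\sigma^2I_n),\quad \beta_{G_i}\overset{indep}\sim\mathrm N(0,\tau_i\Sigma_{i,\xi}),\quad \sigma^2\sim\mathrm{IG}(a_0,b_0),\quad\tau_i\sim\mathrm{IG}(a_i,b_i).
$$
The inverse-gamma parameters are positive, and each $\Sigma_{i,\xi}$ is positive definite. The index $\xi$ has a prior on a finite set. The threshold $\kappa$ has any proper prior on $[0,\infty)^p$, which may force a common value. The hyper-priors are independent.

We use $d=d_0/\sigma^2$ with $d_0>\lambda_p(X'X)$, as in Section 2.3 of Zheng and Duan. Likewise, the block of $B$ for group $i$ is $(e_{i,\xi}I-\Sigma_{i,\xi}^{-1})/\tau_i\succ0$. A group with diagonal covariance may omit its part of $t$.

Let $\mu$ be the joint posterior of all variables. One iteration redraws the blocks
$$
(\sigma^2,\tau,r,t),\qquad(\xi,t),\qquad\beta,\qquad\kappa
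$$
from their conditional laws under $\mu$. Call these kernels $P_1,\dots,P_4$, and put $\mathcal K=P_1P_2P_3P_4$. Up to a cyclic shift, this is their Algorithm 1 with inverse-gamma updates for the variances.

**Theorem 4.1.**

*(i) If $\mathrm{rank}(X)=p$, then $\mathcal K$ has norm less than one on centered functions in $L^2(\mu)$. The chain is geometrically ergodic from $\mu$-almost every start.*

*(ii) If $\mathrm{rank}(X)<p$, there are $c,C>0$ such that*
$$
\int\|\mathcal K^m(x,\cdot)-\mu\|_{\rm TV}\,\mu(dx)\ge c\,m^{-C}\qquad(m\ge1).
$$
*The chain is not geometrically ergodic.*

*(iii) If instead $d=\lambda_p(X'X)/\sigma^2+\varepsilon$ with a fixed $\varepsilon>0$, the conclusion of (ii) holds for every $X$.*

The proof is in Appendix D.

**Remark 4.1.** The proof of (i) also applies when $X'X$ is diagonal and $r$ is omitted. The proofs of (ii) and (iii) also apply when $\kappa$ and $\xi$ are updated by slice sampling.

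## 5 Examples

### 5.1 Linear Regression

Let the rows of $X$ be independent $\mathrm N(0,\Sigma)$, where $\Sigma=I+FF'$ and $F$ is any $p\times k$ matrix with $k<p$. Write $X=Z\Sigma^{1/2}$ and assume $n\ge4p$. With probability at least $1-2\mathrm e^{-p/2}$, the singular values of $Z$ lie within $2\sqrt p$ of $\sqrt n$ (Davidson and Szarek, 2001). The min–max principle then gives $1-\lambda_1(M)/\lambda_{p-k}(M)\le8\sqrt{p/n}$.

Thus (3.1) holds when $n\ge Ck^2p\log^4(4pL)$, with $C$ absolute. For fixed $k$, the relaxation time is then polynomial in $p$ and $L$, simultaneously for all responses. After rescaling, $k=1$ covers equicorrelated predictors with any correlation in $[0,1)$.

With unknown hyper-parameters, the regression model of Zheng and Duan has singleton groups. Their experiment with $n=300$ and $p=500$ falls under Theorem 4.1(ii). The obstruction lies in the posterior tails, so it is compatible with the good empirical performance they report.

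### 5.2 Soft-Thresholded Gaussian Process

Smoothing one image corresponds to $X=I$, a single group, and a bandwidth $\xi$ on a grid. With $e$ scaled by $1/\tau$ as in Section 4, Theorem 4.1(i) gives geometric ergodicity of the sampler that updates all of $\beta,\kappa,\sigma^2,\tau,\xi$.

## 6 Discussion

For independent precursors, the worst-case exponent is governed by the number of large eigenvalues of the Gram matrix. Our constants are too large to prescribe a run length. For non-diagonal $H$ we have only the weaker rate of Theorem 3.1, and Theorem 4.1(i) is qualitative. One practical conclusion is that the offset in $d$ should scale with $\sigma^{-2}$.

## Appendix A. Proof of Theorem 3.1

**1. Integrability.** Since $\|\beta-\theta\|\le\|\kappa\|$, the log-density is $-\frac12\beta'(M+H)\beta+O(1+\|\beta\|)$. This gives Gaussian tails when $\delta>0$. If $\delta=0$, choose $v\ne0$ with $Mv=Hv=0$. On each line $\beta+sv$, the log-density is $s(\phi+\psi)'v+O(1)$, so the integral diverges.

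**2. Drift.** Put $u=\phi+\psi+r+t$, and let $\theta^+$ be the next state. Given $U$ and $\theta^+_j>0$, the variable $\theta^+_j$ is $\mathrm N(m,1/a)$ truncated to $(0,\infty)$, where $m=(u_j-e\kappa_j)/a\le|u_j|/a$. Integration by parts gives $\mathbb E(\theta_j^+)^2=m\,\mathbb E\theta^+_j+1/a$, so
$$
\mathbb E(\theta^+_j)^2\le u_j^2/a^2+2/a.
$$
The same bound holds given $\theta_j^+<0$ or $\theta^+_j=0$.

Given $\beta$, the vector $u$ has mean $\phi+\psi+(A+B)\theta+B(\beta-\theta)$ and covariance $A+B$, whose norm is $a(1-\delta)$. Therefore
$$
\mathbb E(\|\theta^+\|\mid\beta)\le(1-\delta)\|\theta\|+D,\qquad D=\|\phi+\psi\|/a+\|\kappa\|+\sqrt{3p/a}.
$$

**3. Coupling.** We follow Hairer and Mattingly (2011). For two states put $S=\|\theta\|+\|\tilde\theta\|$. Define
$$
\epsilon=2\Phi(-3\sqrt aD/\delta),\qquad W=\epsilon S/(2D),\qquad \varrho=1(\beta\ne\tilde\beta)(2+W).
$$
Suppose $S\le4D/\delta$. Then $\|\theta-\tilde\theta\|\le\|\beta-\tilde\beta\|\le6D/\delta$. The two Gaussian laws of $U$ are within Mahalanobis distance $6\sqrt aD/\delta$, so the chains can be made to meet with probability at least $\epsilon$. This gives $\mathbb E\varrho^+\le2-\epsilon+(1-\delta)W$.

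If $S>4D/\delta$, then $W\ge2\epsilon$, and any coupling gives $\mathbb E\varrho^+\le2+(1-\delta/2)W$.

In both cases $\mathbb E\varrho^+\le(1-\delta\epsilon/4)\varrho$. Hence $\langle f,P^mf\rangle=O[(1-\delta\epsilon/4)^m]$ for bounded centered $f$. Such $f$ are dense among centered functions, so the spectral theorem gives $\gamma\le1-\delta\epsilon/4$. ∎

## Appendix B. Proof of Theorem 3.2

We prove a Poincaré inequality for the latent variable. To do so, we join two independent draws by a path that swaps their coordinates, with at most $k$ coordinates in between at each vertex. Only those coordinates pay for non-convexity.

Bounding congestion by a complementary path is due to Jerrum and Sinclair (1989). Paths that keep several linear forms balanced appear in Morris and Sinclair (2004). Our construction uses rounding by repeated halving, as in Alon and Graur (2021), and applies it to whole paths.

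### B.1 Paths in a Slice of the Cube

For a $k\times N$ matrix $G$, let
$$
\mathcal P(G)=\{\eta\in[0,1]^N:G\eta=G\mathbf 1/2\}.
$$
The *word* of a face has entry $0$ or $1$ where the coordinate is identically $0$ or $1$ on the face, and $*$ elsewhere. A face is determined by its word. If $F$ is its set of stars, its dimension is that of the kernel of the column submatrix $G_F$. Hence an edge has at most $k+1$ stars, and the starred columns of a vertex are linearly independent.

**Lemma B.1.** *For $N\ge k+1$ there is a set $\mathcal F$ of at most $[2N/(k+1)]^{3.17(k+1)}$ words, each with at most $k+1$ stars, such that for every $G$:*

*(a) some vertex of $\mathcal P(G)$ has its word in $\mathcal F$;*

*(b) if $G\mathbf 1=0$, then $\mathbf 0$ and $\mathbf 1$ are joined by a self-avoiding path of edges with words in $\mathcal F$.*

*Proof.* Let $\ell\ge0$ be minimal with $2^{\ell+1}(k+1)\ge N$. At level $i=0,\dots,\ell$, cut $\{1,\dots,N\}$ into consecutive blocks of length $2^{\ell-i}$, the last possibly shorter. Level $0$ has at most $2(k+1)$ blocks, and each block has at most two children.

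We label blocks by $0,1,*$, always with at most $k+1$ stars. Let $\mathcal F_0$ contain all such labelings of level $0$. Obtain $\mathcal F_{i+1}$ from $\mathcal F_i$ by letting children inherit the labels $0$ and $1$, and labeling the children of stars in every permitted way. Put $\mathcal F=\mathcal F_\ell$. Then $|\mathcal F|\le9^{(k+1)(\ell+1)}$. The stated size follows from $2^{\ell+1}\le2N/(k+1)$ and $\log_29<3.17$.

Let $\mathcal P_i$ consist of the points of $\mathcal P(G)$ that are constant on level-$i$ blocks. It contains $\mathbf 1/2$. It is a slice by $k$ equations of a cube with one coordinate per block, so its vertices and edges have at most $k+1$ starred blocks.

For a face $E$ of $\mathcal P_i$, let $E^+\supseteq E$ be the face of $\mathcal P_{i+1}$ defined by the same zeros and ones. This operation preserves inclusion. If the word of $E$ is in $\mathcal F_i$, then all vertices and edges of $E^+$ have words in $\mathcal F_{i+1}$. For each vertex $\eta$ of $\mathcal P_i$, choose a vertex $\hat\eta$ of $\{\eta\}^+$.

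For (a), iterate $\eta\mapsto\hat\eta$ from any vertex of $\mathcal P_0$.

For (b), recall that the graph of a polytope is connected. Start with an edge path from $\mathbf 0$ to $\mathbf 1$ in $\mathcal P_0$. At each level, replace every edge $E=[\eta_1,\eta_2]$ by an edge path from $\hat\eta_1$ to $\hat\eta_2$ inside $E^+$. The endpoints $\mathbf 0$ and $\mathbf 1$ do not move. At level $\ell$, erase loops. ∎

### B.2 Product Measures with a Low-Rank Interaction

**Proposition B.2.** *Let $1\le k\le p$ and $L\ge1$. Suppose each $V_j\in C^2(\mathbb R)$ satisfies $V_j''\le L^2$, and is the sum of a $1$-strongly convex function and a function of oscillation at most $\log L$. Let $R\succeq0$ have rank at most $k$. Then*
$$
\rho(z)\propto\exp\Big[-\sum_{j=1}^pV_j(z_j)-\tfrac12z'Rz\Big]
$$
*has Poincaré constant at most $K/2$ and covariance at most $\chi I$, where*
$$
K=(4p/k)^{8(k+1)}L^{3k+1},\qquad\chi=504\,k\log^2(4pL).
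$$

*Proof.* Write $R=C'C$ with $C$ of size $k\times p$. Put $N=p+k$, $\Gamma=[C,-I_k]$ and $\mathcal S=\ker\Gamma$. Identify $z$ with $x=(z,Cz)\in\mathcal S$. Then $\rho\propto\exp[-\sum_{j\le N}V_j(x_j)]$ on $\mathcal S$, where $V_j(s)=s^2/2$ for $j>p$. These extra potentials satisfy the same hypotheses. Lemma B.1 gives $|\mathcal F|\le(4p/k)^{3.17(k+1)}$.

**1. Swaps.** Let $\omega$ be a word whose starred columns of $\Gamma$ are independent. For $\delta\in\mathcal S$, there is at most one $\Lambda_\omega\delta\in\mathcal S$ that equals $\omega_j\delta_j$ at every unstarred $j$. The $\delta$ for which it exists form a subspace. Call $\omega$ *regular* if this subspace is all of $\mathcal S$.

For regular $\omega$, the map $\Lambda_\omega$ is linear and $\Lambda_\omega^2=\Lambda_\omega$. Thus
$$
\Psi_\omega(x,\tilde x)=(x+\Lambda_\omega\delta,\ \tilde x-\Lambda_\omega\delta),\qquad\delta=\tilde x-x,
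$$
is a linear involution of $\mathcal S^2$. In particular, it preserves Lebesgue measure.

Given $(x,\tilde x)$, take $G=\Gamma\,\mathrm{diag}(\delta)$, so that $G\mathbf 1=0$. A vertex $\eta$ of $\mathcal P(G)$ with word $\omega$ satisfies $\eta\circ\delta=\Lambda_\omega\delta$. Hence all vertex words are regular unless $\delta$ lies in a fixed finite union of proper subspaces. We discard this null set.

At such a vertex, $\Psi_\omega$ keeps or swaps each unstarred pair $(x_j,\tilde x_j)$. It replaces each of the at most $k$ starred pairs by two complementary convex combinations. This does not increase the sum of the convex parts of the potentials. Therefore
$$
\rho(x)\rho(\tilde x)\le L^{2k}\,(\rho\otimes\rho)[\Psi_\omega(x,\tilde x)]. \tag{B.1}
$$

**2. Poincaré inequality.** For $|F|\le k+1$, put $D_F=|g-\mathbb E(g\mid x_{F^c})|$. Conditioning on $x_{F^c}$ restricts $z$ to an affine subspace. There the potential is $1$-strongly convex up to a function of oscillation at most $(k+1)\log L$. So
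$$
\mathbb ED_F^2\le L^{k+1}\,\mathbb E\|\nabla g\|^2 .
$$

Follow $x+\eta\circ\delta$ along the path of Lemma B.1(b). The two ends of an edge with star set $F$ agree outside $F$. Thus $|g(x)-g(\tilde x)|$ is at most the sum of $D_F(x+\Lambda_\omega\delta)$ over the edges of the path and the words $\omega$ of their endpoints.

At most $3^{k+1}|\mathcal F|$ pairs of an edge word and an endpoint word are possible, and each occurs at most once on the path. Bound the sum by including every possible pair with regular $\omega$, multiplied by the indicator of (B.1). By the change of variables $\Psi_\omega$, each term has $L^2(\rho\otimes\rho)$ norm at most $L^k(\mathbb ED_F^2)^{1/2}$. Minkowski's inequality and $9\le4^{1.66}$ give
$$
2\,\mathrm{Var}\,g\le9^{k+1}|\mathcal F|^2L^{3k+1}\,\mathbb E\|\nabla g\|^2\le K\,\mathbb E\|\nabla g\|^2 .
$$

**3. Symmetrization.** Let $x,\tilde x$ be independent draws from $\rho$, and now write $\delta=(\tilde x-x)/2$. Given $m=(x+\tilde x)/2$, the density of $\delta$ on $\mathcal S$ is proportional to $\prod_jf_j(\delta_j)$. Here $f_j$ is the even probability density
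$$
f_j(s)\propto\exp[-V_j(m_j+s)-V_j(m_j-s)].
$$
Since $(\log f_j)''\ge-2L^2$, expansion at the mode shows that every normalized exponential tilt of $f_j$ is bounded by $L/\sqrt\pi$. Evenness and strong convexity give
$$
f_j(s_0+s)\le L^2\mathrm e^{-s^2}f_j(s_0)\qquad(s_0,s\ge0).
$$

Let $\epsilon_j\sim f_j$ be independent, and put $b=1+3\log L$. The last two bounds imply
$$
\Pr(|\epsilon_j|\ge|s|)\le\sqrt\pi L^2f_j(s),\qquad \mathbb E\,\mathrm e^{\epsilon_j^2/2}\le\sqrt2L^3\le\mathrm e^b. \tag{B.2}
$$
By Jensen's inequality, $\mathbb E\,\mathrm e^{\epsilon_j^2/(2b)}\le3$, so $\mathbb E\epsilon_j^{2i}\le3\,i!\,(2b)^i$. Symmetry and $(2i)!\ge2^i(i!)^2$ then give $\mathbb E\,\mathrm e^{s\epsilon_j}\le\mathrm e^{3bs^2}$ for all $s$.

**4. Covariance.** For each $\omega\in\mathcal F$ with independent starred columns, extend its stars to a set $I$ of size $k$ with $\Gamma_I$ invertible. Then $\delta_{I^c}$ parametrizes $\mathcal S$. Consider the point $\delta\in\mathcal S$ with $\delta_j=(2\omega_j-1)\epsilon_j$ for $j\notin I$. Let $\mathcal A_\omega$ be the event that it satisfies $|\delta_j|\le|\epsilon_j|$ for all $j\in I$.

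Apply Lemma B.1(a) to $G=\Gamma\,\mathrm{diag}(\epsilon)$. The resulting vertex has $(2\eta-\mathbf 1)\circ\epsilon\in\mathcal S$, so the events $\mathcal A_\omega$ cover the sample space. For one of them, independence, symmetry and (B.2) give
$$
|\mathcal F|^{-1}\le\Pr(\mathcal A_\omega)\le(\sqrt\pi L^2)^k\int_{\mathcal S}\prod_jf_j(\delta_j)\,d\delta_{I^c}.
$$
For the same $I$ and any unit vector $u\in\mathbb R^N$, bound the tilted densities indexed by $I$ by their maxima. This gives
$$
\int_{\mathcal S}\mathrm e^{su'\delta}\prod_jf_j(\delta_j)\,d\delta_{I^c}\le(L/\sqrt\pi)^k\,\mathrm e^{3bs^2}.
$$
Dividing and averaging over $m$ yields $\mathbb E\cosh(su'\delta)\le K_1\mathrm e^{3bs^2}$, where $K_1=|\mathcal F|L^{3k}$.

Put $\varsigma^2=\mathbb E(u'\delta)^2$. Convexity of $\cosh\sqrt{\cdot}$ gives $s\varsigma\le\log(2K_1)+3bs^2$. Taking $s=\varsigma/(6b)$, we obtain
$$
\mathrm{Var}(u'x)=2\varsigma^2\le24\,b\log(2K_1)\le\chi,
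$$
because $b\le3\log(4pL)$ and $\log(2K_1)\le7k\log(4pL)$. ∎

### B.3 Application to the Sampler

**1. Enlarging $d$.** Put $d_1=2d+h$. Given $\beta$, let $z$ be $r$ plus an independent $\mathrm N[(d_1-d)\theta,(d_1-d)I]$ vector. Then $z$ is the latent variable for the constant $d_1$. The law of $\beta$ given $(r,z)$ depends only on $z$, so $\mathbb E\,\mathrm{Var}(f\mid z)\le\mathbb E\,\mathrm{Var}(f\mid r)$. It suffices to work with $z$.

**2. One coordinate.** Fix $j$, and put $a=d_1+h_j$ and $u=\phi_j+\psi_j+z_j$. Given $z$, the coordinates are independent, and $\theta_j$ has law proportional to $\mathrm e^{ux}\nu_j(dx)$. The measure $\nu_j$ is within factors $\mathrm e^{\pm\kappa_j|\psi_j|}$ of
$$
w\,\delta_0(dx)+\mathrm e^{-ax^2/2-h_j\kappa_j|x|}dx,\qquad w=\int_{-\kappa_j}^{\kappa_j}\mathrm e^{h_j(\kappa_j^2-c^2)/2}\,dc. \tag{B.3}
$$
Let $\ell_j(u)=\log\int\mathrm e^{ux}\nu_j(dx)$. Let $Z(u)$ be the integral of $\mathrm e^{ux}$ against the continuous part of (B.3). Then $Z(u)\ge Z(0)$, and $(\log Z)''\le1/a$ by Brascamp–Lieb. Rescaling $x$ gives
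$$
Z(0)\ge\sqrt{h_j/a}\int\mathrm e^{-h_jx^2/2-h_j\kappa_j|x|}dx,\qquad\text{so}\qquad\frac w{Z(0)}\le\sqrt{\frac a{h_j}}\,\frac{1-q_j}{q_j}.
$$
Since $a/h_j\le2(1+d/h_j)$, we get $\mathrm e^{2\kappa_j|\psi_j|}[1+w/Z(0)]\le L$. In particular, $\ell_j-\log Z$ has oscillation at most $\log L$.

With $m=(\log Z)'(u)$, we have $Z(0)\le Z(u-am)\le Z(u)\mathrm e^{-am^2/2}$. Hence $m^2/Z(u)\le1/[aZ(0)]$, and
$$
\mathrm{Var}(\theta_j\mid z)\le\mathbb E[(\theta_j-m)^2\mid z]\le\mathrm e^{2\kappa_j|\psi_j|}\Big[\frac1a+\frac{wm^2}{Z(u)}\Big]\le\frac L{d_1+h}. \tag{B.4}
$$

**3. The latent marginal.** Put $\lambda_*=\lambda_{p-k}(M)$. Splitting the spectrum gives
$$
(d_1I-M)^{-1}=(d_1-\lambda_*)^{-1}I+R-\Delta,
$$
where $R,\Delta\succeq0$ and $\mathrm{rank}(R)\le k$. The density of $z$ is proportional to $\exp[-\sum_jV_j(z_j)-\frac12z'Rz+\frac12z'\Delta z]$, with
$$
V_j(s)=\frac{s^2}{2(d_1-\lambda_*)}-\ell_j(\phi_j+\psi_j+s).
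$$
Set $\alpha=(d_1-\lambda_*)^{-1}-(d_1+h)^{-1}$. By Step 2, $V_j$ is $\alpha$-strongly convex up to a function of oscillation at most $\log L$. Since $\ell_j$ is convex, $V_j''\le(d_1-\lambda_*)^{-1}\le\alpha L^2$. Finally, (3.1) gives
$$
\frac{\|\Delta\|}\alpha=\frac{\lambda_*-\lambda_1(M)}{\lambda_*+h}\cdot\frac{d_1+h}{d_1-\lambda_1(M)}\le\frac1{2\chi},
$$
because the second factor is at most $2$.

**4. Removing the bulk.** Temporarily rescale $z$ so that $\alpha=1$, and draw $\tilde z\sim\mathrm N(\Delta^{1/2}z,I)$. Conditioning on $\tilde z$ cancels $\Delta$ and adds linear terms to the $V_j$. So Proposition B.2 applies to $z$ given $\tilde z$, and $\mathrm{Cov}(\Delta^{1/2}z\mid\tilde z)\preceq I/2$.

The potential of $\tilde z$ has Hessian $I-\mathrm{Cov}(\Delta^{1/2}z\mid\tilde z)\succeq I/2$. Its Poincaré constant is therefore at most $2$. By Lemma 2.2 and Proposition B.2,
$$
\mathrm{Var}\,g(z)\le2\,\mathbb E\,\mathrm{Var}(g\mid\tilde z)\le K\,\mathbb E\|\nabla g\|^2 .
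$$
On the original scale, $z$ has Poincaré constant at most $K/\alpha$. Apply Lemma 2.2 to $(\beta,z)$, using (B.4):
$$
\mathcal T\le1+\frac{KL}{\alpha(d_1+h)}=1+KL\,\frac{d_1-\lambda_*}{\lambda_*+h}\le1+KL(L^2-1)\le KL^3.\qquad∎
$$

## Appendix C. Proof of Theorem 3.3

**1. Construction.** Set the last $p-k$ columns of the design to zero. Those coordinates evolve separately, so we consider only the first $k$.

Let $\kappa_0$ be the common threshold, $a=d+h$, and $w$ as in (B.3). Put
$$
W=w\sqrt a=\sqrt{2\pi a/h}\,(1-q)\,\mathrm e^{h\kappa_0^2/2}.
$$
The inequality $(x+c)^2\le2x^2+2c^2$ gives $q\ge\mathrm e^{-h\kappa_0^2}/\sqrt2$. Since $q\le1/2$ and $a/h\ge2$, it follows that $W^2\ge a/(hq)\ge L$. Define
$$
s=\frac{\sqrt{2\log W}}{16},\qquad A=\varepsilon I+\frac a{4k}\mathbf 1\mathbf 1',\qquad M=dI-A,\qquad\phi=(h\kappa_0+14s\sqrt a)\mathbf 1 .
$$
For small $\varepsilon>0$, the eigenvalues of $M$ lie in $[d/3,d)$. The choice $\sigma=1$, $X=M^{1/2}$, $y=M^{-1/2}\phi$ realizes this model.

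**2. Two traps at $\varepsilon=0$.** Here $r$ is a multiple of $\mathbf 1$, so the latent variable is the scalar $z=(\phi_1+r_1-h\kappa_0)/\sqrt a$. Given $z$, the variables $x_j=\sqrt a\,\theta_j$ are independent, with law proportional to
$$
W\delta_0(dx)+\exp\big[zx-x^2/2-2h\kappa_0(-x)_+/\sqrt a\big]dx .
$$
For $z\ge0$, the total mass $G(z)$ of this measure satisfies
$$
1\le G(z)\exp[-\max(z,16s)^2/2]\le4 .
$$
The next latent state is $14s+Y/4$, where $Y=\bar x+2\epsilon/\sqrt k$ and $\epsilon$ is an independent standard Gaussian.

If $z\in[13s,15s]$, then $\mathbb E\,\mathrm e^{\pm sx_j}=G(z\pm s)/G(z)\le4$. Leaving this interval requires $|Y|>4s$.

If $z\ge17s$, then $\mathbb E\,\mathrm e^{-sx_j}\le4\mathrm e^{-16s^2}$. Leaving this half-line requires $Y<12s$.

Markov's inequality for $\mathrm e^{\pm ksY}$ bounds both exit probabilities by $2(4\mathrm e^{-2s^2})^k=2(4W^{-1/64})^k$. One of the two sets has stationary mass in $(0,1/2]$. The two marginal chains of a two-block sampler have the same $\gamma$, so testing with the indicator of that set gives
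$$
1-\gamma\le4\,(4L^{-1/128})^k.
$$

**3. Positive $\varepsilon$.** As $\varepsilon\downarrow0$, the posterior converges in total variation. For bounded $f$, the function $\mathbb E(f\mid r)$ is continuous and does not depend on $\varepsilon$. Hence $Pf$ converges pointwise and boundedly, and the Rayleigh quotient of each bounded non-constant $f$ converges. So the last bound holds for small $\varepsilon>0$ with the leading factor $4$ replaced by $5$. ∎

## Appendix D. Proof of Theorem 4.1

Write $\zeta=(\kappa,\xi)$ with prior $\pi_0$, and now let $U=(\sigma^2,\tau,r,t)$. Put $\langle x\rangle=\max(1,\|x\|)$. Constants below do not depend on $\zeta$. Integrating out $U$ shows that, for some normalizing factor $Z_\zeta$, the density $\Pi_\zeta$ of $\beta$ given $\zeta$ is within constant factors of
$$
Z_\zeta^{-1}\langle X\theta\rangle^{-n-2a_0}\prod_{i=1}^s\langle\beta_{G_i}\rangle^{-|G_i|-2a_i}. \tag{D.1}
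$$

### D.1 Proof of (i)

Here $\langle X\theta\rangle\asymp\langle\theta\rangle$ and $n\ge p$.

**1. Overlap.** Fix $\zeta$ and a number $K>1$. Call $\beta,\tilde\beta$ *close* if $\langle\theta\rangle/\langle\tilde\theta\rangle$ and all $\langle\beta_{G_i}\rangle/\langle\tilde\beta_{G_i}\rangle$ lie in $[1/K,K]$.

For close points, the inverse-gamma conditionals have equal shapes and comparable scales. Consider the box where $\sigma^2/\langle\theta\rangle^2$ and all $\tau_i/\langle\beta_{G_i}\rangle^2$ lie in $[1,2]$. Both conditionals dominate a constant multiple of the uniform law on this box. On it, the two Gaussian laws of $(r,t)$ have the same covariance and bounded Mahalanobis distance. Thus the two laws of $U$ share a component of mass at least $c_K>0$.

For $g\in L^2(\Pi_\zeta)$, define $\epsilon(\beta)=\mathbb E\{[g-\mathbb E(g\mid U)]^2\mid\beta\}$. Its mean is $\mathcal E=\mathbb E\,\mathrm{Var}(g\mid U)$. Integrating over the shared component gives
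$$
[g(\beta)-g(\tilde\beta)]^2\le2c_K^{-1}[\epsilon(\beta)+\epsilon(\tilde\beta)]\qquad\text{for close }\beta,\tilde\beta. \tag{D.2}
$$

**2. A gap uniform in $\zeta$.** Define the following maps.

- On $\Omega_0=\{\|\theta\|>K\}$, let $S_0\beta=\beta-\theta+\theta/K$. It divides $\theta$ by $K$, increases no $|\beta_j|$, and has Jacobian at least $K^{-p}$.
- On $\Omega_i=\{\|\theta\|\le K,\ \|\beta_{G_i}\|>K\}$, let $S_i$ divide $\beta_{G_i}$ by $K$. It does not increase $\|\theta\|$, and has Jacobian $K^{-|G_i|}$.

Each map is injective and sends a point to a close point. By (D.1) and $n\ge p$,
$$
\int_{\Omega_i}F(S_i\beta)\,d\Pi_\zeta\le CK^{-2a_i}\int F\,d\Pi_\zeta\qquad(F\ge0,\ 0\le i\le s),
$$
with $C$ independent of $K$. Apply this to $F=g^2$ and $F=\epsilon$. With (D.2), it gives
$$
\|g1_{\Omega_i}\|\le C_K\sqrt{\mathcal E}+\sqrt CK^{-a_i}\|g\|\qquad\text{in }L^2(\Pi_\zeta).
$$
Any two points of the remaining set $\Omega_*$ are close. Subtract a constant so that $g$ has mean zero on $\Omega_*$. Averaging (D.2) over $\Omega_*^2$ then gives $\|g1_{\Omega_*}\|\le C_K\sqrt{\mathcal E}$. Choose $K$ with $\sqrt C\sum_iK^{-a_i}\le1/2$ and add these bounds. We obtain
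$$
\mathrm{Var}(g\mid\zeta)\le C\,\mathbb E[\mathrm{Var}(g\mid U,\zeta)\mid\zeta]. \tag{D.3}
$$

**3. Releasing $\zeta$.** For centered $f\in L^2(\mu)$, put $\mathcal D=\sum_i\|f-P_if\|$. The function $g=P_1f$ depends only on $(\beta,\zeta)$, and $\|g-P_3g\|\le\mathcal D$. By (D.3), $u=\mathbb E(g\mid\zeta)$ satisfies $\|f-u\|\le C\mathcal D$. Hence $\|u-P_iu\|\le C\mathcal D$ for all $i$.

Fix a compact box of values of $(\beta,U)$. Since $\|\theta\|\le\|\beta\|$, the density of $\mu$ with respect to $\pi_0\otimes\mathrm{Leb}$ is bounded below on this box, uniformly in $\zeta$. The function $P_4u$ does not depend on $\kappa$, and $P_2u$ does not depend on $\xi$. Therefore
$$
\|u-P_4u\|^2+\|u-P_2u\|^2\ge c\,\mathbb E_{\pi_0}\big[\mathrm{Var}_{\pi_0}(u\mid\xi)+\mathrm{Var}_{\pi_0}(u\mid\kappa)\big]\ge c\,\mathrm{Var}_{\pi_0}u .
$$
The last step is the Efron–Stein inequality.

After integrating out $\sigma^2$, the likelihood is bounded. So the posterior of $\zeta$ is at most $C\pi_0$, and $\mathrm{Var}_\mu u\le C\,\mathrm{Var}_{\pi_0}u$. Altogether, $\|f\|\le C\mathcal D$.

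**4. The scan.** We finish with the standard argument for products of projections (see Chlebicka et al., 2025). Put $f_5=f$ and $f_i=P_if_{i+1}$, so that $f_1=\mathcal Kf$. Then
$$
\sum_i\|f_i-f_{i+1}\|^2=\|f\|^2-\|\mathcal Kf\|^2 .
$$
Since $f_i$ is in the range of $P_i$,
$$
\|f-P_if\|\le\|f-f_i\|\le2(\|f\|^2-\|\mathcal Kf\|^2)^{1/2}.
$$
With Step 3, this gives $\|\mathcal Kf\|^2\le(1-c)\|f\|^2$.

The chain has a positive transition density with respect to $\mu$, so it is irreducible. For such chains, geometric convergence in $L^2$ implies geometric ergodicity almost everywhere (Roberts and Tweedie, 2001, Theorem 1). This implication does not need reversibility. ∎

### D.2 Proof of (ii) and (iii)

The obstruction is a polynomial tail explored by short steps, as in Jarner and Tweedie (2003). Here the step size $\sigma$ is random and must be controlled.

Let $J$ be the union of the supports of vectors in $\ker X$. Choose $v\in\ker X$ with $|v_j|\ge4$ for all $j\in J$. For large $R$, put $\mathcal B_\varrho=\{\|\theta-Rv\|\le\varrho\}$.

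**1. A ball with a light boundary.** Restrict $\kappa$ to a bounded set of positive probability, and $\beta$ to the unit ball about $Rv$. Then (D.1) gives $\mu(\mathcal B_R)\ge R^{-C}$.

Consider radii in $[R,2R]$ spaced by $2R^{3/4}$. There are of order $R^{1/4}$ of them, so two consecutive balls have mass ratio $1+O(R^{-1/4}\log R)$. Let $\varrho$ be the midpoint of their radii, and put $\mathcal B=\mathcal B_\varrho$. Then
$$
\mu(\mathcal B_{\varrho+R^{3/4}}\setminus\mathcal B_{\varrho-R^{3/4}})\le R^{-1/5}\mu(\mathcal B). \tag{D.4}
$$

**2. Control of $\sigma$.** Put $K=R^{1/4}$, and let $\theta_0$ be the orthogonal projection of $\theta$ on $\ker X$. The map $\theta\mapsto\theta_0+(\theta-\theta_0)/K$ sends $\mathcal B$ into itself and divides $X\theta$ by $K$.

For $j\notin J$, it divides $\theta_j$ by $K$. For $j\in J$, we have $\theta_j/(Rv_j)\in[1/2,3/2]$ throughout $\mathcal B$. So the map preserves signs and zeros. Keeping $\beta-\theta$ fixed lifts it to an injective map of $\beta$, which multiplies each $|\beta_j|$ by at most $3$.

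Where $\theta$ has support $S\supseteq J$, the Jacobian is $K^{-|S|+\dim\ker X}\ge K^{-n}$. By (D.1),
$$
\mu(\mathcal B,\ \|X\theta\|>K)\le CK^{-2a_0}\mu(\mathcal B).
$$
When $\|X\theta\|\le K$, the inverse-gamma conditional gives $\Pr(\sigma^2>R\mid\beta,\zeta)\le C(K^2/R)^{a_0}$. Hence
$$
\mu(\mathcal B,\ \sigma^2>R)\le CR^{-a_0/2}\mu(\mathcal B). \tag{D.5}
$$

**3. Slow escape.** Given $\theta$ and $\sigma^2$, the vector $\hat\theta=A^{-1}r$ is Gaussian with mean $\theta$ and covariance $A^{-1}\preceq C\sigma^2I$. Put
$$
f=1_{\mathcal B},\qquad\hat f=1(\|\hat\theta-Rv\|\le\varrho,\ \sigma^2\le R).
$$
These differ only on the events in (D.4) and (D.5), or when $\sigma^2\le R$ and $\|\hat\theta-\theta\|>R^{3/4}$. The last event has probability at most $C\exp(-c\sqrt R)$. Since $\mu(\mathcal B)\ge R^{-C}$, we get $\|f-\hat f\|\le CR^{-c}\|f\|$.

The kernels $P_1,P_2$ fix $f$, the kernels $P_3,P_4$ fix $\hat f$, and all four are contractions of $L^2(\mu)$. Therefore
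$$
\|f-\mathcal K^mf\|\le4m\|f-\hat f\|\le CmR^{-c}\|f\|.
$$
Take $R=C_0m^{1/c}$, with $C_0$ so large that the right side is at most $\|f\|/4$ and $\mu(\mathcal B)\le1/4$. Then
$$
\int\|\mathcal K^m(x,\cdot)-\mu\|_{\rm TV}\,\mu(dx)\ge\int f\,\mathcal K^mf\,d\mu-\mu(\mathcal B)^2\ge\tfrac12\mu(\mathcal B)\ge\tfrac12R^{-C}.
$$
This is the claimed polynomial bound. For a geometrically ergodic chain, the left side decays geometrically (Nummelin and Tuominen, 1982, Theorem 2.1). This proves (ii).

For (iii), $A^{-1}\preceq I/\varepsilon$ for every $\sigma$. Take any $v$ with $\|v\|\ge4$, skip Step 2, and drop the condition $\sigma^2\le R$ in Step 3. ∎
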